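# The Height of the Context Staircase: Signature Orders Needed for Accurate Prediction from Independent Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Hang, and Xu (2026) describe the training of token embeddings as a climb through label signatures of increasing order, which they call the Context Staircase. A context of length $L$ has $L$ steps, and a polynomial activation of degree $K$ reaches the first $K$. We ask how many steps are needed to predict correctly on most inputs.

For i.i.d. tokens with frequencies $r_\alpha$, tasks that ignore token order, and their feed-forward model at unrestricted width, the answer is $H=\sum_\alpha G(Lr_\alpha)$, up to an additive $O(\sqrt L)$. Here $G(\lambda)$ is the expected number of wrong guesses when a Poisson$(\lambda)$ variable is guessed optimally. Above this window, every task can be solved on nearly all inputs. Below it, a random binary task cannot be predicted much better than chance. For $V\ll L$ equally frequent tokens, $H\sim\sqrt{8LV/\pi}$.

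Modular addition can be much easier, although only its highest-order signature is informative. For uniform inputs, modulus $V$, and error $\varepsilon\in[e^{-L/128},1/(2V)]$, the necessary and sufficient degree is $\Theta(\sqrt{L\log(1/\varepsilon)})$, with absolute constants. Our results concern what each step can represent, and make no claim about training trajectories.

## 1 Introduction

Neural networks often fit simple statistics of their data before complicated ones (Refinetti et al., 2023; Belrose et al., 2024). For token embeddings, Yao, Hang, and Xu (2026) make this ordering explicit. Their order-$m$ label signature of a token records the joint law of the label and $m$ further context tokens. In a feed-forward model with an activation of degree $K$, they show that label signatures enter the embedding gradient only up to order $K-1$. They also report that training on length-$L$ modular addition fails when $K<L$.

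These findings raise a question about the hierarchy itself: **how high must a model climb before it can be right on most inputs?** If every input must be right, the top step is sometimes necessary. We show that a small allowance for errors changes the answer, and that the required height can then be computed from the token frequencies alone.

We make three contributions.

1. For every i.i.d. token distribution, we locate, within $O(\sqrt L)$, the degree at which the feed-forward model can solve all order-invariant tasks on most inputs (Theorem 1). This gives the leading constant for large uniform vocabularies and for Zipf laws with exponent between 1 and 2 (Corollary 1).

2. For modular addition on uniform inputs, we show that degree $O(\sqrt L)$ gives 99% accuracy at every modulus $V$, whereas degree $o(\sqrt{L/\log V})$ gives accuracy at most $1/V+o(1)$. For errors between $e^{-L/128}$ and $1/(2V)$, the degree bounds match up to absolute constants (Theorem 2 and Corollary 2). The impossibility results also cover position-dependent models.

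3. We prove that a low-degree function has nearly the same sign distribution on all label classes of modular addition. The dependence on the modulus is only $\sqrt{\log V}$ (Proposition 2).

## 2 Related Work

**Data statistics and modular arithmetic.** Im et al. (2026) express early Transformer weights through corpus statistics, and Abbe et al. (2023) study staircases of monomials in gradient training. Marchetti et al. (2026) analyze group composition with an activation whose degree equals the sequence length. Huang and Li (2025) compare sine and ReLU networks on modular addition with many summands. Our concern is the accuracy available when the degree is far below the sequence length.

**Polynomial classifiers.** Almost every Boolean function of $n$ bits has threshold degree $(1/2+o(1))n$ (Anthony, 1995; O'Donnell and Servedio, 2008). Every symmetric Boolean function has probabilistic degree $O(\sqrt{n\log(1/\varepsilon)})$ (Alman and Williams, 2015). These are the closest precedents for Theorem 1, and we borrow their combination of interpolation and counting. We use Newton interpolation on lower sets (Dyn and Floater, 2014). The quantity $G$ is Massey's (1994) guessing entropy minus one. To our knowledge, the resulting threshold for arbitrary vocabularies and frequencies is new.

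**Lower bounds for modular sums.** Aspnes et al. (1994) determined the best accuracy of a degree-$K$ threshold function on parity. Our construction for modular addition adapts theirs. Our lower bound uses their idea of multiplying by a square that vanishes on the errors.

For even $V$, restricting each token to an antipodal pair reduces the problem to parity. This already gives a bound like Theorem 2(ii), without the $\log V$ term. It does not apply to odd $V$, and it cannot bound the accuracy below $1/2$.

The recent average-sensitivity bound $8K\sqrt L$ for threshold functions (OpenAI, 2026), applied to every pair of logits, bounds the accuracy by $1/V+O(V^2K/\sqrt L)$. Our bounds depend logarithmically on $V$. At fixed degree they remain informative for all moduli $e^{o(L)}$.

For $L=2$ and $K=1$, the misclassified cells form a defining set of a Latin square, so the exact answer follows from Bean (2026). We study long contexts only.

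## 3 Preliminary

### 3.1 Prediction Problem

Let $\mathcal V$ be a finite vocabulary of size $V$. The input $X=(x_1,\dots,x_L)$ has independent tokens with $\mathbb P(x_i=\alpha)=r_\alpha>0$. Its *bag* $n(X)\in\mathbb N^{\mathcal V}$ lists the number of occurrences of each token, where $\mathbb N=\{0,1,\dots\}$.

Write $|n|=\sum_\alpha n_\alpha$. Let $\mathcal B_\ell$ be the set of bags with $|n|=\ell$, and let $\mu_\ell$ be the law of the bag of $\ell$ independent tokens. A *task* is a map $F$ from $\mathcal B_L$ to a finite label set, and the label is $y=F(n(X))$.

Let $\mathcal P_K$ be the real polynomials in $n$ of total degree at most $K$. A *degree-$K$ predictor* has a logit $f_\nu\in\mathcal P_K$ for each label $\nu$. It is right on an input if the true label has the strictly largest logit. We write $\mathrm{acc}_K(F)$ for the best accuracy of such a predictor. Throughout, $K\ge1$ is an integer and logarithms are natural.

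The feed-forward model of Yao, Hang, and Xu is
$$
f_{\rm ffn}(X)=W^U\sigma\Big(\sum_{i=1}^L w^E_{x_i}\Big),\qquad w^E_\alpha\in\mathbb R^d. \tag{1}
$$
If $\sigma$ is a polynomial of degree $K$, this is a degree-$K$ predictor. Conversely, $\sigma(z)=z^K$ realizes every degree-$K$ predictor when $d$ is large enough. To see this, use $|n|/L=1$ to make each logit homogeneous of degree $K$. Such polynomials are spanned by $K$th powers of linear forms.

### 3.2 Signatures and Predictors

Let $I,J_1,\dots,J_m$ be uniformly random distinct positions. The order-$m$ label signature of a token $\alpha$ is
$$
\varphi^{y;m}_\alpha(\nu,\beta_1,\dots,\beta_m)
=\mathbb P\big(y=\nu,\ x_{J_1}=\beta_1,\dots,x_{J_m}=\beta_m\mid x_I=\alpha\big).
$$
The following version of Chow's theorem (Chow, 1961; Bruck, 1990) connects signatures with accuracy.

**Proposition 1.** *Let $K\le L$, let $F$ be a task, and condition the data on a nonempty set $\Phi\subseteq\mathcal B_L$. The following are equivalent.*

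*(a) Some degree-$K$ predictor is right on all of $\Phi$.*

*(b) No other labeling of $\Phi$, deterministic or randomized, has the same order-$(K-1)$ label signatures as $F$.*

Thus $\mathrm{acc}_K(F)$ is also the largest probability of a subset of the data whose labels are determined by its own signatures of order $K-1$.

### 3.3 Main Result: The Height of the Staircase

**Proposition (informal).** *For i.i.d. tokens there is a height $H$, depending only on $L$ and the token frequencies, with the following property. A large multiple of $\sqrt L$ above $H$, every task is solvable on nearly all inputs. The same distance below $H$, most binary tasks are nearly unpredictable.*

The reason is that a polynomial only has to fit the counts that are likely to occur. Fitting the $j+1$ most likely counts of one token costs degree $j$, and these costs add over tokens. The lower bound shows that no predictor does substantially better, even if it only needs the correct sign.

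## 4 Staircase Height in Feed-Forward Models

### 4.1 Definition of the Height

Let $u_\lambda(j)=e^{-\lambda}\lambda^j/j!$ and define
$$
G(\lambda)=\sum_{0\le i<j}\min\{u_\lambda(i),u_\lambda(j)\},
\qquad
H=\sum_{\alpha\in\mathcal V}G(Lr_\alpha). \tag{2}
$$
Suppose we guess a Poisson$(\lambda)$ variable by trying values in decreasing order of probability. Each pair of values contributes one wrong guess exactly when the later of the two occurs. Hence $G(\lambda)$ is the expected number of wrong guesses.

### 4.2 The Accuracy Threshold

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every $L$, every i.i.d. token distribution on a finite vocabulary, and every $t\ge0$.*

*(i) If $K\ge H+t\sqrt L$, then every task, with any number of labels, satisfies*
$$
\mathrm{acc}_K(F)\ge1-2e^{-t^2/96}.
$$
*A single set of bags of at least this probability can be fitted for all tasks.*

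*(ii) If $K\le H-(t+1)\sqrt L$ and $F$ assigns independent uniform binary labels to the bags, then*
$$
\mathbb E_F\,\mathrm{acc}_K(F)\le\tfrac12+Ce^{-t^2/32}.
$$

In (ii), the predictor is chosen after seeing $F$ and has unrestricted width and weights.

Whenever $H/\sqrt L\to\infty$, the threshold is sharp. For fixed $\delta\in(0,1)$, degree $(1+\delta)H$ gives accuracy tending to one on every task. At degree $(1-\delta)H$, the best accuracy on a random binary task tends to $1/2$ in probability.

### 4.3 Token Frequencies Control the Height

**Corollary 1.** *Let $L\to\infty$. The threshold is sharp in each of the following cases.*

*(a) If $r_\alpha\le1/L$ for all $\alpha$, then $H=L$.*

*(b) If the tokens are uniform, $V\to\infty$, and $V/L\to0$, then $H\sim\sqrt{8LV/\pi}$.*

*(c) If $r_\alpha\propto\alpha^{-s}$ on $\{1,\dots,V\}$, with fixed $1<s<2$ and $V/L^{1/s}\to\infty$, then*
$$
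H\sim\Big(\frac L{\zeta(s)}\Big)^{1/s}\int_0^\infty G(x^{-s})\,dx .
$$

When every token has expected count at most one, typical tasks need essentially the whole staircase. Repetition shortens it. In case (c), the height has the same exponent as the number of distinct tokens in the context, which is the exponent in Heaps' law (Heaps, 1978).

## 5 Modular Addition on the Lower Steps

### 5.1 Model Definition

Let $X$ be uniform on $\mathbb Z_V^L$, where $V\ge2$, and let $y=x_1+\dots+x_L\bmod V$. Any $L-1$ tokens are independent of $y$. All signatures below order $L-1$ therefore agree with those of a label drawn uniformly and independently of the input.

For the lower bounds we allow a larger class of models. Let $\mathcal J_K$ consist of all sums of real functions that each depend on at most $K$ positions. A *position-dependent predictor of degree $K$* has all its logits in $\mathcal J_K$. This class includes the degree-$K$ predictors of Section 3.

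### 5.2 Accuracy Bounds

**Theorem 2.** *Consider modular addition on uniform inputs, with $1\le K<L$.*

*(i) Every position-dependent predictor of degree $K$ has cross-entropy at least $\log V$. Nevertheless, model (1) with $\sigma(z)=z^K$ and $d=K+1$ can achieve classification error at most $2e^{-K^2/(8L)}$.*

*(ii) If $K\le L/32$ and $\log(2V)\le L/128$, every position-dependent predictor of degree $K$ has error at least*
$$
\frac12\exp\Big(-\frac{8(K+1)^2}{L}-6(K+1)\sqrt{\frac{\log(2V)}L}\Big).
$$

*(iii) For every $V$, every position-dependent predictor of degree $K$ has accuracy at most*
$$
\frac1V+8\Big(\frac{K^2\log(2V)}L\Big)^{1/4}.
$$

**Corollary 2.** *Let $e^{-L/128}\le\varepsilon\le1/(2V)$. With or without position dependence, the least degree $K^*$ that achieves error at most $\varepsilon$ satisfies*
$$
\tfrac1{28}\sqrt{L\log(1/\varepsilon)}\le K^*\le4\sqrt{L\log(1/\varepsilon)} .
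$$

**Remark 1.** Part (i) is consistent with the training failure observed by Yao, Hang, and Xu: for $K<L$, the uniform prediction minimizes the loss. The same architecture can still be an accurate classifier. For $L=10^4$ and any modulus, degree $652$ and width $653$ give 99% accuracy. By Proposition 1, after deleting at most 1% of the inputs, signatures of order $651$ determine every remaining label.

### 5.3 Comparing Signs across Labels

Parts (ii) and (iii) follow from one inequality. Draw $V$ independent $\mathrm{Bin}(L,1/2)$ variables. Let $g(D)$ be the probability that the largest exceeds the second largest by more than $D$.

**Proposition 2.** *For every integer $D\ge0$, every $p\in\mathcal J_D$, and all labels $\nu,\nu'$,*
$$
\mathbb P(p\le0\mid y=\nu)+\mathbb P(p>0\mid y=\nu')\ge g(D). \tag{3}
$$
*Moreover,*
$$
1-g(D)\le(D+1)\sqrt{8\log(2V)/L}. \tag{4}
$$
*If $D\le L/32$ and $\log(2V)\le L/128$, then also*
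$$
\log\frac1{g(D)}\le\frac{8(D+1)^2}L+6(D+1)\sqrt{\frac{\log(2V)}L}. \tag{5}
$$

The proof constructs a large space of functions $q$ on which the Hermitian form $\mathbb E[\,p|q|^2\mid y=\nu]$ does not depend on $\nu$. Counting its positive directions then compares the signs of $p$ on different label classes.

## 6 Conclusion

For independent tokens and order-invariant tasks, the signature order that the feed-forward model needs in the worst case is the sum (2), up to $O(\sqrt L)$. Random binary tasks attain it. With $1\ll V\ll L$ uniform tokens, they need about $\sqrt{8LV/\pi}$ steps. Modular addition needs all $L$ steps to lower the cross-entropy, but only $O(\sqrt L)$ steps to be classified with high accuracy.

Some questions remain. Theorem 1(ii) gives no explicit hard task and does not cover position-dependent predictors. For modular addition at constant error and growing odd modulus, our degree bounds differ by a factor of order $\sqrt{\log V}$. Finally, our constructions do not control the size of the weights, and we have not shown that training from small initialization finds them on the reduced data.

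## Appendix A. Theoretical Details

### A.1 Proof of Proposition 1

For a bag $k$, put $(n)_k=\prod_\gamma n_\gamma(n_\gamma-1)\cdots(n_\gamma-k_\gamma+1)$. If $k$ is the bag of $(\alpha,\beta_1,\dots,\beta_{K-1})$, counting ordered tuples of distinct positions gives
$$
\mathbb P(x_I=\alpha)\,\varphi_\alpha^{y;K-1}(\nu,\beta_1,\dots,\beta_{K-1})
=\frac{\mathbb E[\mathbf 1_{y=\nu}\,(n(X))_k]}{L(L-1)\cdots(L-K+1)} .
$$
The polynomials $(n)_k$ with $|k|\le K$ form a basis of $\mathcal P_K$. On $\mathcal B_L$ we have $\sum_\gamma(n)_{k+e_\gamma}=(L-|k|)(n)_k$, so those with $|k|=K$ already span the restriction of $\mathcal P_K$. Two labelings of $\Phi$ therefore have the same signatures exactly when they give the same value of $\mathbb E f_y(n(X))$ for every degree-$K$ predictor $f$.

If $f$ is right on all of $\Phi$, every other labeling gives a strictly smaller value. Thus (a) implies (b).

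If (a) fails, Gordan's theorem of the alternative gives numbers $\eta(n,\nu)\ge0$, not all zero, such that
$$
\sum_{n\in\Phi}\ \sum_{\nu\ne F(n)}\eta(n,\nu)\big(f_{F(n)}(n)-f_\nu(n)\big)=0
\quad\text{for every degree-}K\text{ predictor } f.
$$
For small $\delta>0$, move probability $\delta\eta(n,\nu)$ from $(n,F(n))$ to $(n,\nu)$. This produces a different labeling with the same signatures, so (b) fails. ∎

### A.2 Proof of Theorem 1

Let $Q$ be the law on $\mathbb N^{\mathcal V}$ of independent Poisson counts with means $\lambda_\alpha=Lr_\alpha$. Then
$$
Q(n)=u_L(\ell)\,\mu_\ell(n)\qquad(n\in\mathcal B_\ell). \tag{6}
$$
For each $\alpha$, list $\mathbb N$ as $z_{\alpha,0},z_{\alpha,1},\dots$ in nonincreasing order of $u_{\lambda_\alpha}$. Define
$$
\rho_\alpha(z_{\alpha,j})=j,\qquad \rho(n)=\sum_\alpha\rho_\alpha(n_\alpha).
$$
Let $R=\rho(n)$ with $n\sim Q$, so that $\mathbb ER=H$. For $a\in\mathbb N^{\mathcal V}$, define the Newton polynomial
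$$
\psi_a(n)=\prod_\alpha\ \prod_{j<\rho_\alpha(a_\alpha)}(n_\alpha-z_{\alpha,j}).
$$

**Lemma 1.** *Let $D\ge0$ be an integer and $\tau>0$.*

*(a) Every real function on $\{n:\rho(n)\le D\}$ is the restriction of a polynomial in $\mathcal P_D$.*

*(b) The restriction of $\mathcal P_D$ to $\{n:Q(n)>\tau\}$ has dimension at most $\#\{a:\rho(a)\le D,\ Q(a)>\tau\}$.*

*Proof.* The polynomial $\psi_a$ equals $\prod_\alpha n_\alpha^{\rho_\alpha(a_\alpha)}$ plus terms of lower degree. Each $\rho_\alpha$ is a bijection of $\mathbb N$, so $\{\psi_a:\rho(a)\le D\}$ is a basis of $\mathcal P_D$. Furthermore,
$$
\psi_a(n)\ne0\iff\rho_\alpha(n_\alpha)\ge\rho_\alpha(a_\alpha)\ \text{ for all }\alpha. \tag{7}
$$
Order the set $\{\rho\le D\}$ by increasing $\rho$. By (7), the matrix $(\psi_a(n))$ on this set is triangular with nonzero diagonal. This proves (a).

Also by (7), $\psi_a(n)\ne0$ implies $Q(a)\ge Q(n)$. Every $\psi_a$ with $Q(a)\le\tau$ therefore vanishes on $\{Q>\tau\}$. This proves (b). ∎

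**Lemma 2.** *For $x\ge0$, we have $\mathbb P(R\le H-x)\le e^{-x^2/(16L)}$. For $0\le x\le12L$, we have $\mathbb P(R\ge H+x)\le e^{-x^2/(96L)}$.*

*Proof.* Fix a token with Poisson count $N$ of mean $\lambda$. Put $Z=\rho_\alpha(N)$ and $\theta=\lambda-\lfloor\lambda\rfloor$, and note that $\theta^2\le\lambda$.

If we instead list $\mathbb N$ by distance from $\lfloor\lambda\rfloor$, the integer $j$ has index at most $2|j-\lfloor\lambda\rfloor|$. Each initial segment of the probability ordering has at least the mass of any other set of the same size. Hence
$$
Z\ \text{ is stochastically dominated by }\ 2|N-\lfloor\lambda\rfloor|. \tag{8}
$$
In particular, $\mathbb EZ^2\le4(\lambda+\theta^2)\le8\lambda$.

For $s\ge0$, the inequality $e^{-v}\le1-v+v^2/2$ on $v\ge0$ gives
$$
\mathbb Ee^{-sZ}\le\exp(-sG(\lambda)+4\lambda s^2).
$$
Multiply over tokens and apply Markov's inequality with $s=x/(8L)$. This proves the first bound.

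For the second, note that $e^v-v\le2\cosh v-1\le\cosh2v$. Also, $\mathbb Ee^{v(N-\lambda)}\le e^{\lambda v^2}$ for $|v|\le1$. For $0\le s\le1/4$, (8) gives
$$
A:=\mathbb E[e^{sZ}-sZ]\le\mathbb E\cosh\big(4s(N-\lfloor\lambda\rfloor)\big)
\le e^{16\lambda s^2}\cosh(4s\theta)\le e^{24\lambda s^2}.
$$
Since $A\ge1$, we obtain $\mathbb Ee^{sZ}=A+sG(\lambda)\le Ae^{sG(\lambda)}$. Multiply over tokens and take $s=x/(48L)$. ∎

**Proof of part (i).** If $K\ge L$, every task can be fitted exactly. Indeed, for $k\in\mathcal B_L$, the polynomial $(n)_k$ is a nonzero multiple of the indicator of $k$ on $\mathcal B_L$. So assume $K<L$. Then $t\sqrt L<L$, and Lemma 2 gives $\mathbb P(R>K)\le e^{-t^2/96}$.

A Poisson variable with integer mean $L$ has median $L$, so $\sum_{\ell\ge L}u_L(\ell)\ge1/2$. By (6), some $\ell\ge L$ satisfies $\mu_\ell(\rho>K)\le2\mathbb P(R>K)$.

Since $\mu_\ell$ is the convolution of $\mu_L$ and $\mu_{\ell-L}$, there is a fixed $a\in\mathcal B_{\ell-L}$ for which
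$$
\Phi=\{n\in\mathcal B_L:\rho(n+a)\le K\}
$$
has $\mu_L(\Phi)\ge1-2\mathbb P(R>K)$. This set does not depend on the task. By Lemma 1(a) and the translation invariance of $\mathcal P_K$, we may choose $f_\nu\in\mathcal P_K$ equal to $\mathbf 1_{F(n)=\nu}$ on $\Phi$. ∎

**Proof of part (ii).** Let $(\epsilon_n)_{n\in\mathbb N^{\mathcal V}}$ be independent uniform signs. Put $\operatorname{sg}(v)=1$ for $v>0$ and $\operatorname{sg}(v)=-1$ otherwise.

We use one standard estimate. If $E$ is a linear space of real functions on a finite set $S$, and $c_n$ are real weights, then
$$
\mathbb E\max_{p\in E}\sum_{n\in S}c_n\epsilon_n\operatorname{sg}p(n)
\le C_0\Big(\dim E\cdot\sum_{n\in S}c_n^2\Big)^{1/2}, \tag{9}
$$
where $C_0$ is absolute. The sets $\{p>0\}$ have VC dimension at most $\dim E$. Inequality (9) is then Dudley's entropy bound combined with the VC covering-number bound, for the probability measure proportional to $c_n^2$ (Vershynin, 2018, Sections 8.1 and 8.3).

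Define
$$
A_\ell=\mathbb E\max_{p\in\mathcal P_K}\sum_{n\in\mathcal B_\ell}\mu_\ell(n)\,\epsilon_n\operatorname{sg}p(n).
$$
Taking $p$ to be the difference of the two logits shows that $\mathbb E_F\,\mathrm{acc}_K(F)\le(1+A_L)/2$.

*Step 1: shorter contexts are easier.* For $\ell\le L$, write a bag with law $\mu_L$ as $n+a$, with $n\sim\mu_\ell$ and $a\sim\mu_{L-\ell}$ independent. Allowing $p$ to depend on $a$ can only increase the maximum. For each fixed $a$, the signs $\epsilon_{n+a}$ are independent and $\mathcal P_K$ is translation invariant. Hence $A_L\le A_\ell$.

*Step 2: combining nearby lengths.* Put $w=\lfloor\sqrt L\rfloor$, $D=K+w$, and $\Omega=\bigcup_{\ell=L-w}^L\mathcal B_\ell$. Given one polynomial in $\mathcal P_K$ for each of these $w+1$ lengths, Lagrange interpolation in $|n|$ produces a single polynomial in $\mathcal P_D$ that agrees with each on its own $\mathcal B_\ell$. By Step 1 and (6),
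$$
A_L\sum_{\ell=L-w}^Lu_L(\ell)\le
\mathbb E\max_{p\in\mathcal P_D}\sum_{n\in\Omega}Q(n)\,\epsilon_n\operatorname{sg}p(n). \tag{10}
$$
The sum on the left is positive for every $L$ and has a positive limit by the central limit theorem. It is therefore at least an absolute constant $c_0>0$.

*Step 3: counting dimensions at each probability scale.* For $j\ge0$, put
$$
\Omega_j=\{n\in\Omega:2^{-j-1}<Q(n)\le2^{-j}\},\qquad
d_j=\#\{a:\rho(a)\le D,\ Q(a)>2^{-j-1}\}.
$$
By Lemma 1(b), the restriction of $\mathcal P_D$ to $\Omega_j$ has dimension at most $d_j$. Moreover,
$$
\sum_j2^{-j}d_j=\sum_{a:\,\rho(a)\le D}\ \sum_{j:\,2^{-j}<2Q(a)}2^{-j}\le4\,\mathbb P(R\le D).
$$
Maximize separately on each $\Omega_j$, and apply (9) followed by Cauchy–Schwarz. The right side of (10) is at most
$$
C_0\sum_j\sqrt{d_j\,2^{-j}\,Q(\Omega_j)}\le2C_0\sqrt{\mathbb P(R\le D)}.
$$
Finally, $D\le H-t\sqrt L$. Lemma 2 gives $A_L\le(2C_0/c_0)e^{-t^2/32}$. ∎

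### A.3 Proof of Corollary 1

For $\lambda\le1$, the sequence $u_\lambda(j)$ is nonincreasing, so $G(\lambda)=\sum_jj\,u_\lambda(j)=\lambda$. This proves (a).

As $\lambda\to\infty$, (8) and the central limit theorem give
$$
\limsup\frac{G(\lambda)}{\sqrt\lambda}\le\lim\frac{2\,\mathbb E|N-\lfloor\lambda\rfloor|}{\sqrt\lambda}=\sqrt{8/\pi}.
$$
The first absolute moments converge because the normalized second moments are bounded. Conversely, let $\phi$ be the standard normal density. Applying the local central limit theorem and Fatou's lemma to (2) gives
$$
\liminf\frac{G(\lambda)}{\sqrt\lambda}\ge\frac12\iint\min\{\phi(x),\phi(x')\}\,dx\,dx'
=\int2|x|\phi(x)\,dx=\sqrt{8/\pi}.
$$
Since $H=V\,G(L/V)$ for uniform tokens, this proves (b).

For (c), write $Lr_\alpha=(\alpha/M)^{-s}$, where $M\sim(L/\zeta(s))^{1/s}$. Then
$$
\frac HM=\int_0^{V/M}G\big((\lceil Mx\rceil/M)^{-s}\big)\,dx .
$$
The series (2) is dominated by $\sum_jj\,u_\lambda(j)$, which converges locally uniformly. Thus $G$ is continuous and $G(\lambda)\le\lambda$. The bound $\mathbb EZ^2\le8\lambda$ also gives $G(\lambda)\le\sqrt{8\lambda}$. The integrand is therefore at most $\min\{x^{-s},\sqrt8\,x^{-s/2}\}$, which is integrable for $1<s<2$. Dominated convergence proves (c).

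In all three cases $H/\sqrt L\to\infty$, so the threshold is sharp. ∎

### A.4 Proof of Proposition 2

*Step 1: a separated set of frequencies.* Choose independent fair bits $\xi_i(a)\in\{0,1\}$ for $1\le i\le L$ and $a\in\mathbb Z_V$. For $b\in\mathbb Z_V^L$ and $k\in\mathbb Z_V$, put
$$
s_k(b)=\sum_i\xi_i(b_i+k),\qquad
B=\{b:\ s_0(b)>s_k(b)+D\ \text{ for all }k\ne0\}.
$$
For fixed $b$, the $V$ scores are independent $\mathrm{Bin}(L,1/2)$ variables. By symmetry, $\mathbb P(b\in B)=g(D)/V$. Fix the bits so that $|B|\ge g(D)V^{L-1}$.

Write $\mathbf 1=(1,\dots,1)$. We claim that
$$
b,b'\in B,\ k\ne0\quad\Longrightarrow\quad
b'\text{ and }b+k\mathbf 1\text{ differ in more than }D\text{ positions}. \tag{11}
$$
Otherwise $s_0(b')\le s_k(b)+D<s_0(b)$ and $s_0(b)\le s_{-k}(b')+D<s_0(b')$, a contradiction.

*Step 2: a form that does not depend on the label.* Let $\omega=e^{2\pi\mathrm i/V}$ and $\chi_b(X)=\omega^{b\cdot X}$. The conditional mean $\mathbb E[\chi_c\mid y=\nu]$ equals $\omega^{k\nu}$ if $c=k\mathbf 1$, and equals zero for all other $c$.

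Let $E$ be the complex span of $\{\chi_b:b\in B\}$, and let $q\in E$. Every frequency of $p$ has at most $D$ nonzero coordinates, and every frequency of $|q|^2$ lies in $B-B$. By (11), $p|q|^2$ has no frequency $k\mathbf 1$ with $k\ne0$. Therefore
$$
\mathbb E[\,p|q|^2\mid y=\nu]=\mathbb E[\,p|q|^2]\qquad\text{for every }\nu. \tag{12}
$$
The same holds with $p$ replaced by $1$. In particular, a nonzero $q\in E$ cannot vanish on a whole label class.

Each label class has $V^{L-1}$ points. If (3) fails, the set
$$
\{y=\nu,\ p\le0\}\ \cup\ \{y=\nu',\ p>0\}
$$
has fewer than $|B|=\dim E$ points. Some nonzero $q\in E$ then vanishes on it. For this $q$, the left side of (12) is positive at $\nu$ and nonpositive at $\nu'$. This contradiction proves (3).

*Step 3: the gap between the top two scores.* This step follows the method used by Nazarov (2003) and Kane (2014) to bound the boundary of an intersection of halfspaces.

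For $s\sim\mathrm{Bin}(L,1/2)$ and an integer $a$, telescoping gives
$$
\mathbb E[(2s-L)\mathbf 1_{s\ge a}]=a\,\mathbb P(s=a),\qquad
\mathbb E[(2s-L)\mathbf 1_{s>a}]=(L-a)\,\mathbb P(s=a).
$$
Adding these identities yields
$$
\mathbb P(s=a)\le\frac2L\,\mathbb E[(2s-L)_+\mathbf 1_{s\ge a}]. \tag{13}
$$

Now take $V$ independent scores $s_k$. Let $\Gamma$ be the gap between the top two, let $\kappa$ be the first index attaining the maximum, and put $T=(2s_\kappa-L)_+$. Fix an index $k$ and an integer $j\ge0$, and condition on all scores except $s_k$. The event $\{\kappa=k,\Gamma\ge j\}$ then has the form $\{s_k\ge a\}$, and the event $\{\kappa=k,\Gamma=j\}$ is contained in $\{s_k=a\}$. Apply (13) and sum over $k$. With $g(-1)=1$, we obtain
$$
g(j-1)-g(j)\le\frac2L\,\mathbb E[T\mathbf 1_{\Gamma\ge j}]. \tag{14}
$$

For $v>0$ we have $\mathbb Ee^{vT}\le1+Ve^{Lv^2/2}\le2Ve^{Lv^2/2}$. Jensen's inequality, optimized over $v$, shows that every event $\mathcal A$ of positive probability satisfies
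$$
\mathbb E[T\mid\mathcal A]\le\sqrt{2L\log\big(2V/\mathbb P(\mathcal A)\big)}. \tag{15}
$$
Drop the indicator in (14), apply (15) to the whole space, and sum over $0\le j\le D$. This proves (4).

For (5), put $h_j=\log(2V/g(j))$. Equations (14) and (15) give
$$
g(j)\ge g(j-1)\big(1-\sqrt{8h_{j-1}/L}\big).
$$
We show by induction that, for $-1\le j\le D$,
$$
\sqrt{h_j}\le\sqrt{\log(2V)}+(j+1)\sqrt{8/L}. \tag{16}
$$
The case $j=-1$ is an equality. If (16) holds at $j-1$, the hypotheses on $D$ and $V$ give $\sqrt{h_{j-1}}\le\sqrt{L/32}$, so $\sqrt{8h_{j-1}/L}\le1/2$. Since $-\log(1-x)\le2x$ on $[0,1/2]$,
$$
h_j\le h_{j-1}+2\sqrt{8h_{j-1}/L}\le\big(\sqrt{h_{j-1}}+\sqrt{8/L}\big)^2 .
$$
This proves (16). Squaring it at $j=D$ and using $2\sqrt8<6$ gives (5). ∎

### A.5 Proofs of Theorem 2 and Corollary 2

**Part (i).** The label is uniform and independent of any $K<L$ tokens, so $\mathbb Ef_y(X)=V^{-1}\sum_\nu\mathbb Ef_\nu(X)$. Jensen's inequality gives $\log\sum_\nu e^{f_\nu}\ge\log V+V^{-1}\sum_\nu f_\nu$. Together these bound the cross-entropy below by $\log V$.

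For the construction, identify the tokens with $0,\dots,V-1$ and let $S$ be their integer sum. Put $J=\lceil K/2\rceil$. Let $\mathcal W$ be the set of $JV$ integers in $[\mathbb ES-JV/2,\ \mathbb ES+JV/2)$, and define
$$
f_\nu=S^{2J}-\prod_{a\in\mathcal W,\ a\equiv\nu\ (\mathrm{mod}\ V)}(S-a)^2 .
$$
The product has $J$ factors, so $f_\nu$ has degree at most $2J-1\le K$ in $S$. When $S\in\mathcal W$, the product vanishes for the true label and is positive for all others. By Hoeffding's inequality, the error is at most
$$
\mathbb P(|S-\mathbb ES|\ge JV/2)\le2e^{-J^2/(2L)}\le2e^{-K^2/(8L)}.
$$
Take $w^E_x=(x+j/L)_{j=0}^K$ in (1). The hidden units are then $(S+j)^K$ for $0\le j\le K$. They span all polynomials in $S$ of degree at most $K$, so a suitable $W^U$ realizes these logits.

**Part (ii).** For $\nu\ne\nu'$, apply (3) to $p=f_\nu-f_{\nu'}$. Both events in (3) are misclassifications. Averaging over pairs of labels shows that the error is at least $g(K)/2$. Now apply (5).

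**Part (iii).** Add small generic constants to the logits. This removes all ties and preserves every correct prediction.

Fix a set $Y$ of $j$ labels, where $1\le j\le V$. For $\nu\in Y$, let $\mathcal T_\nu$ be the event that $f_\nu$ is largest among the logits in $Y$. Then
$$
\mathbf 1_{\mathcal T_\nu}
=\prod_{\nu'\in Y\setminus\{\nu\}}\frac{1+\operatorname{sg}(f_\nu-f_{\nu'})}2
=2^{1-j}\sum_{Y'\subseteq Y\setminus\{\nu\}}\operatorname{sg}\prod_{\nu'\in Y'}(f_\nu-f_{\nu'}).
$$
This is an average of signs of functions in $\mathcal J_D$, with $D=(j-1)K$. Applying (3) to each of them gives
$$
\mathbb P(\mathcal T_\nu\mid y=\nu)\le\mathbb P(\mathcal T_\nu\mid y=0)+2(1-g(D)).
$$
The events $\mathcal T_\nu$ partition the inputs, and a correct prediction of $\nu$ implies $\mathcal T_\nu$. Average over $\nu\in Y$ and then over all sets $Y$ of size $j$. By (4) and $D+1\le jK$, the accuracy is at most
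$$
\frac1j+6j\delta,\qquad\text{where }\delta=K\sqrt{\log(2V)/L}.
$$
If $6\delta\le1$, take $j=\min\{V,\lceil(6\delta)^{-1/2}\rceil\}$. This gives at most $1/V+3\sqrt{6\delta}\le1/V+8\sqrt\delta$. If $6\delta>1$, the claimed bound exceeds one. ∎

**Corollary 2.** Put $\Lambda=\log(1/\varepsilon)$, so that $\log4\le\log(2V)\le\Lambda\le L/128$. By part (i), it suffices to take
$$
K=\big\lceil\sqrt{8L(\Lambda+\log2)}\big\rceil\le\sqrt{12L\Lambda}+1\le4\sqrt{L\Lambda}<L.
$$
Conversely, suppose degree $K$ achieves error at most $\varepsilon$. If $K>L/32$, then $\Lambda\le L/128$ gives $K>\sqrt{L\Lambda}/3$. Otherwise, part (ii) with $x=(K+1)/\sqrt L$ gives
$$
8x^2+6x\sqrt\Lambda\ge\Lambda-\log2\ge\Lambda/2 .
$$
This forces $x\ge\sqrt\Lambda/14$. Since $2K\ge K+1$, we obtain $K\ge\sqrt{L\Lambda}/28$. ∎
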